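# On the smallest possible excess of average squared error for data-driven bandwidths under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A trend of class $\mathcal C^2$ is estimated by kernel smoothing from $n$ observations with stochastic volatility errors $\sigma_iZ_i$, where the $Z_i$ are standard normal. In the usual volatility models, the average squared error (ASE) of the Mallows and generalized cross-validation bandwidths exceeds its minimum by an amount of order $1/n$. We ask how small this excess can be made. Suppose that the volatility is stationary, has a finite fourth moment, is $\beta$-mixing at rate $o(k^{-5})$, and cannot fall by more than a fixed factor in one step. Let $m_n$ be the first $m$ at which the median of $\sigma_1^{-2}+\dots+\sigma_m^{-2}$ reaches $(n/m)^4$. We prove that no selector has an excess of smaller order than $(m_n/n)^5$ uniformly over a small $\mathcal C^2$ ball of trends. We construct one selector, which does not use the law of the volatility, whose excess is at most of order $\max\{(m_n/n)^5,n^{-4}\}$. In this class, the order $1/n$ is therefore optimal if and only if $\mathbb E(\sigma_0^{-2})<\infty$. Otherwise the classical $n^{-1/10}$ limit on estimating the ASE-optimal bandwidth fails. For the Gamma autoregressive volatility with shape $p$, the optimal order is $1/n$ if $p>1$, $1/(n\log n)$ if $p=1$, and $n^{-5/(4p+1)}$ if $1/16\le p<1$.

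**Mathematics Subject Classification:** 62G08. 62G20. 62C20. 60G10.

**KEYWORDS.** Nonparametric trend estimation, Bandwidth selection, Excess of average squared error, Minimax rate, Adaptation, Stochastic volatility, Gamma autoregression.

## 1. Introduction

Any rule for choosing the bandwidth of a kernel estimator raises the same question: how much does it lose against the bandwidth $\hat h_n$ that minimizes the average squared error (ASE) for the sample at hand? For regression with independent and identically distributed (i.i.d.) errors, Härdle, Hall and Marron (1988) showed that the classical selectors miss $\hat h_n$ by a relative error of order $n^{-1/10}$, and that the resulting excess of ASE is of order $1/n$. These orders are usually attributed to the problem itself. Hall and Marron (1987, 1991) proved that the rate $n^{-1/10}$ cannot be improved in density estimation. Hall and Johnstone (1992) obtained information bounds, in regular density, regression and white noise models, which leave only a constant factor to be gained. Such bounds are a standard argument for giving up $\hat h_n$ and aiming at the minimizer of the expected error; see Jones (1991).

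Benhenni, Girard and Louhichi extended the distribution theory to martingale difference errors in two papers, cited here as BGL1 and BGL2. The second proves that $n$ times the excess of the Mallows and generalized cross-validation (GCV) bandwidths has a scaled chi-square limit. It applies this to three stochastic volatility (SV) models: log-normal, Gamma, and log-linear with Bernoulli innovations. The limit is the same as for i.i.d. errors of equal variance, so the volatility leaves no trace in it.

In this paper we show that the volatility does affect what can be achieved, and that it can change the exponent. We define a scale $w_n$ from the partial sums of the inverse variances. For $\beta$-mixing volatility with a finite fourth moment, we prove that no selector has an excess of smaller order than $w_n^5$, locally uniformly in the trend. This holds even if the selector observes the volatility. We then construct a selector that uses only the data and attains the order $w_n^5$ whenever it is not below $n^{-4}$. For this we need a polynomial mixing rate, and either a bound on how fast the volatility can fall or further moment conditions.

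Under these assumptions the classical orders are optimal exactly when $\mathbb E(\sigma_0^{-2})<\infty$. When this moment is infinite, the new selector has a smaller ASE than any given deterministic bandwidth with probability tending to one, even if that bandwidth is chosen with knowledge of the trend. This happens in the Gamma autoregressive model of BGL2 when the shape $p$ is at most $1$, that is, when the errors have kurtosis at least $6$. For $p<4/9$, the relative error in estimating $\hat h_n$ is even smaller than $n^{-1/2}$. Serial dependence matters here: for $3/4<p\le1$, every positive autoregression coefficient makes an improvement possible, whereas independent volatilities with the same marginal law allow none.

Several ingredients come from other problems. Singular error densities are known to give fast rates for location parameters (Ibragimov and Has'minskii (1981)) and regression functions (Jirak, Meister and Reiß (2014)). The closest analogues of our rate are the rate of Reiß and Selk (2017) for linear functionals of a support boundary, and the randomized quadrature rate of Bakhvalov (1959), whose control variates and random bumps we adapt. Our criterion combines the difference estimator of survey sampling (Cassel, Särndal and Wretman (1976)) with the omission of a block of neighbours, as in Chu and Marron (1991). Leung (2005) studied first-order properties of cross-validation modified for outliers. In our problem the functional to be estimated itself depends on the noise, and the accurate observations are dependent, unlabelled, and of unknown frequency.

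Section 2 describes the model, the assumptions and the new criterion. Section 3 states the lower bound (Theorem 3.1), the upper bound (Theorem 3.2) and their consequences for SV models. Section 4 contains the proofs.

## 2. Model, selection criterion and tools

We observe

$$Y_i=r(x_i)+\epsilon_i,\qquad x_i=\frac in,\qquad \epsilon_i=\sigma_iZ_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\boldsymbol\sigma=(\sigma_i)_{i\in\mathbb Z}$ is a strictly stationary sequence of positive variables, independent of the i.i.d. standard normal sequence $(Z_i)_{i\in\mathbb Z}$. We write $\sigma^2=\mathbb E(\sigma_0^2)$. The Priestley–Chao estimator is

$$\hat r_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-x_j}h\Big)Y_j .$$

The kernel $K$ is an even probability density vanishing outside $[-1,1]$, of class $\mathcal C^1$ on $\mathbb R$ and $\mathcal C^3$ on $[-1,1]$. The biweight kernel is an example.

Let $u\ge0$ be a $\mathcal C^1$ function with compact support in $(0,1)$, and put $u_i=u(x_i)$. We identify a function with its values on the design, and set

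$$\langle f,g\rangle=\frac1n\sum_{i=1}^nu_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad T_n(h)=\|\hat r_h-r\|^2 .$$

Fix $r_0\in\mathcal C^2([0,1])$ and let

$$\mu_K=\int y^2K(y)\,dy,\qquad A=\mu_K^2\int u\,r_0''^2,\qquad B=\int u\int K^2 .$$

As in BGL2, we assume $A>0$ and take bandwidths in $H_n=[an^{-1/5},bn^{-1/5}]$, where $0<a<(\sigma^2B/A)^{1/5}<b$. Let $\hat h_n$ minimize $T_n$ on $H_n$. The excess of ASE of $h\in H_n$ is

$$\mathcal E_n(h)=T_n(h)-T_n(\hat h_n).$$

The trend ranges over the ball

$$\mathcal R_\eta=\Big\{r\in\mathcal C^2([0,1]):\ \max_{j\le2}\|r^{(j)}-r_0^{(j)}\|_\infty\le\eta\Big\}.$$

Let $\hat h_M$ and $\hat h_G$ be the Mallows and GCV bandwidths. For $r=r_0$ and the three models of Sections 3.1 and 3.2 below, Theorem 3.1 and Corollaries 3.1–3.3 of BGL2 give

$$n\mathcal E_n(\hat h_M)\Longrightarrow C_0\chi^2_1,\qquad n\mathcal E_n(\hat h_G)\Longrightarrow C_0\chi^2_1, \tag{2}$$

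where $C_0>0$ depends on the errors only through $\sigma^2$.

We use the following conditions on the volatility.

**Condition (E).** The sequence $\boldsymbol\sigma$ is ergodic and $\mathbb E(\sigma_0^4)<\infty$.

**Condition (M).** Its $\beta$-mixing coefficients satisfy $\beta_k=o(k^{-5})$.

**Condition (D).** At least one of the following holds.

- (D1) There is $\kappa\in(0,1]$ such that $\sigma_1\ge\kappa\sigma_0$ almost surely.
- (D2) $\mathbb E(\sigma_0^{12}+\sigma_0^{-12})<\infty$.

Condition (D1) allows arbitrary upward jumps. It holds whenever $\sigma_i^2=\rho\sigma_{i-1}^2+\xi_i$ with $\rho>0$ and $\xi_i\ge0$, and hence for the sampled Ornstein–Uhlenbeck variances of Barndorff-Nielsen and Shephard (2001).

Our rates are expressed through

$$S_m=\sum_{i=1}^m\sigma_i^{-2},\qquad m_n=\min\Big\{m\ge1:\ \mathbb P\big(S_m\ge (n/m)^4\big)\ge\tfrac12\Big\},\qquad w_n=\frac{m_n}n . \tag{3}$$

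With known volatilities, the best weighted mean of $m$ observations has variance $1/S_m$. Thus $w_n$ is the length of a window on which the level of the trend can be measured to within about $w_n^2$.

**The volatility-weighted criterion.** Put $\ell=\lceil n^{1/6}\rceil$ and $d=2\ell+30$. Define the blocks $I_k=\{kd+1,\dots,(k+1)d\}$ and the enlarged blocks $I_k^+=I_{k-1}\cup I_k\cup I_{k+1}$. Call $I_k$ admissible if $I_k^+\subset\{1,\dots,n\}$. We take $n$ so large that every block on which $u$ does not vanish identically is admissible.

*Step 1: weights.* Let $V_i$ be the residual sum of squares of the least squares line through the fifteen points $(x_j,Y_j)$, $j=i+1,i+3,\dots,i+29$. For $w>0$, put

$$X_i=\frac{w^4}{w^4+V_i},\qquad R_i=\sum_{j=0}^{\ell-1}X_{i+2j},\qquad \omega_i=\frac{X_i}{\ell}\sum_{j=0}^{\ell-1}\frac1{1+R_{i-2j}} . \tag{4}$$

The factor $X_i$ detects calm periods, and the normalization prevents a single calm period from receiving too much weight. Notice that $\omega_i$ involves only observations $Y_j$ with $j-i$ odd and $|j-i|<d$. Let $\bar\omega$ be the average of the $\omega_i$ over the admissible blocks.

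*Step 2: scale.* Take $w=\hat w$, the smallest point of the grid

$$\mathcal W_n=\{2^jn^{-4/5}:j\ge0\}\cap(0,n^{-1/6}]$$

at which $nw\bar\omega\ge1$. If there is none, take the largest grid point.

*Step 3: pilot lines.* For a block $I_k$, collect $I_{k+4},I_{k+12},I_{k+20},\dots$ until their total weight is at least $1$. Form the $\omega$-weighted centroid of the points $(x_j,Y_j)$ collected. Do the same with $I_{k-4},I_{k-12},\dots$, and let $g_k$ be the line through the two centroids. If the admissible blocks run out on either side, put $g_k=0$.

*Step 4: criterion.* Let $\hat r_h^{[k]}$ be the kernel estimator computed after replacing $Y_j$ by $g_k(x_j)$ for all $j\in I_k^+$. Define

$$\mathrm{VW}(h)=\frac1n\sum_k\sum_{i\in I_k}u_i\Big[\big(\hat r_h(x_i)-g_k(x_i)\big)^2-2\,\frac{\omega_i}{\bar\omega}\,\big(Y_i-g_k(x_i)\big)\,\hat r_h^{[k]}(x_i)\Big]. \tag{5}$$

Our selector $\hat h_V$ is the smallest minimizer of $\mathrm{VW}$ on $H_n$. It depends only on $Y$, $K$, $u$, $a$ and $b$.

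**Four known results.** Below, $C$ is an absolute constant.

- *Coupling* (Berbee (1979); see Doukhan (1994)). Take $N$ finite intervals of indices at mutual distance at least $k$. On an enlarged probability space there are independent vectors, distributed as the restrictions of $\boldsymbol\sigma$ to these intervals, and equal to them outside an event of probability at most $N\beta_k$.
- *Rosenthal's inequality* (Hall and Heyde (1980)). Martingale differences $D_j$ satisfy $\mathbb E(\sum D_j)^4\le C\,\mathbb E\big(\sum\mathbb E(D_j^2|\mathcal F_{j-1})\big)^2+C\sum\mathbb E D_j^4$.
- *The Kolmogorov–Rogozin inequality* (Rogozin (1961)). Suppose that $N$ terms of a sum of independent variables each give mass at most $3/4$ to every interval of length $l$. Then the sum gives mass at most $C(1+L/l)N^{-1/2}$ to every interval of length $L$.
- *The Carbery–Wright inequality* (Carbery and Wright (2001)). A nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\mathbb P\big(|P|\le\gamma(\mathbb EP^2)^{1/2}\big)\le C\sqrt\gamma$.

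## 3. Main results and consequences for stochastic volatility models

Throughout, $0<\eta\le\eta_0$, where $\eta_0\in(0,1]$ is a constant depending only on $r_0,K,u,a,b$ and $\sigma^2$.

**Theorem 3.1.** *Suppose that Condition (E) holds and that $\beta_k\to0$. Then, with $\phi_n=w_n^5$,*

$$\lim_{\gamma\to0}\ \liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{r\in\mathcal R_\eta}\mathbb P_r\big(\mathcal E_n(\hat h)\ge\gamma\phi_n\big)=1. \tag{6}$$

*The infimum is over all measurable $H_n$-valued functions of $(Y,\boldsymbol\sigma)$.*

**Theorem 3.2.** *Suppose that Conditions (E), (M) and (D) hold. Then, with $\phi_n=\max(w_n^5,n^{-4})$,*

$$\lim_{\gamma\to\infty}\ \limsup_{n\to\infty}\ \sup_{r\in\mathcal R_\eta}\mathbb P_r\big(\mathcal E_n(\hat h_V)\ge\gamma\phi_n\big)=0. \tag{7}$$

When (6) and (7) hold with the same $\phi_n$, we call $\phi_n$ the *optimal order* of the excess. By Lemma 4.1 below, both theorems remain true with $n^{-4/5}(h/\hat h_n-1)^2$ in place of $\mathcal E_n(h)$. The optimal relative error in estimating $\hat h_n$ is then $n^{2/5}\phi_n^{1/2}$.

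**Corollary 3.1.** *Suppose that Conditions (E), (M) and (D) hold.*

1. *If $\mathbb P(\sigma_0\le x)=O(x^{1/8})$ as $x\to0$, the optimal order is $w_n^5$.*
2. *If $\mathbb E(\sigma_0^{-2})<\infty$, the optimal order is $1/n$.*
3. *If $\mathbb E(\sigma_0^{-2})=\infty$, then $n\mathcal E_n(\hat h_V)$ and $n^{1/10}(\hat h_V/\hat h_n-1)$ tend to zero in probability, uniformly on $\mathcal R_\eta$. Moreover, for every nonrandom sequence $h_n\in H_n$,*
$$\mathbb P_{r_0}\big(T_n(\hat h_V)<T_n(h_n)\big)\longrightarrow1 .$$

In part 3 one may take for $h_n$ the exact minimizer of $\mathbb E(T_n(h))$ on $H_n$.

**Remark.** The exponent $5$ has a simple interpretation. The data supply about $1/w_n$ evaluations of $r$ at random places, each accurate to about $w_n^2$. Given $Y$, the derivative $T_n'(h)$ depends on $r$ through one linear functional. Randomized quadrature estimates this functional with error $w_n^{5/2}$, and the excess is the square of that error.

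The pilot lines have squared error of order at most $\max(w_n,n^{-4/5})^4$. When $\mathbb E(\sigma_0^{-2})=\infty$ they are therefore more accurate than the kernel estimator being tuned. Merely substituting them for $r$ in $T_n$ guarantees only an excess of this same order. The second term of (5) gains the fifth power.

The next result gives two situations in which $1/n$ cannot be improved. The first needs no mixing.

**Proposition 3.1.** *Suppose that Condition (E) holds.*

1. *If $\mathbb E(\sigma_0^{-2})<\infty$, then (6) holds with $\phi_n=1/n$.*
2. *If the $\sigma_i$ are i.i.d. and the density of $\epsilon_0$ has finite Fisher information for location, then (6) holds with $\phi_n=1/n$, the infimum being over functions of $Y$.*

### 3.1. Log-normal volatility and log-linear volatility with Bernoulli innovations

In the log-normal model, $\log\sigma_i$ is a stationary Gaussian autoregression of order one. In the Bernoulli model, $\log\sigma_i=\sum_{j\ge0}2^{-j}\xi_{i-j}$, with i.i.d. centered Bernoulli$(1/2)$ variables $\xi_i$.

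**Corollary 3.2.** *In both models, (6) holds with $\phi_n=1/n$. In the log-normal model, so does (7).*

For these two models, no selector can improve on the order in (2) locally uniformly in the trend.

### 3.2. Gamma autoregressive volatility

Let $p,\lambda>0$, $0<\rho<1$ and $\mathcal L(t)=(1+t/\lambda)^{-p}$. Following Gaver and Lewis (1980), let $\sigma_i^2$ be the stationary solution of

$$\sigma_i^2=\rho\sigma_{i-1}^2+\xi_i,\qquad \mathbb E(e^{-t\xi_i})=\frac{\mathcal L(t)}{\mathcal L(\rho t)}, \tag{8}$$

where the $\xi_i$ are i.i.d. and nonnegative. Then $\sigma_i^2$ has the $\Gamma(p,\lambda)$ law, and the chain is geometrically $\beta$-mixing (BGL2, Section 3.2). The errors have moments of all orders, and their kurtosis is $3(1+1/p)$.

**Corollary 3.3.** *In the model (8), put*

$$\phi_n=\begin{cases}n^{-1},&p>1,\\ (n\log n)^{-1},&p=1,\\ n^{-5/(4p+1)},&0<p<1.\end{cases}$$

*The lower bound (6) holds for every $p>0$. For $p\ge1/16$, $\phi_n$ is the optimal order, and $\hat h_V$ attains it. For $p<1/16$, (7) holds with $n^{-4}$ in place of $\phi_n$. For every $p\le1$,*

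$$\mathbb P_{r_0}\Big(T_n(\hat h_V)<\min\{T_n(\hat h_M),T_n(\hat h_G)\}\Big)\longrightarrow1 .$$

For example, when $p=1/2$ the optimal excess is $n^{-5/3}$ and the optimal relative error is $n^{-13/30}$. We do not determine the optimal order for $p<1/16$, that is, for kurtosis above $51$. The obstacle is that the curvature of $r$ perturbs $V_i^{1/2}$ by $O(n^{-2})$.

### 3.3. Independent Gamma volatilities

**Corollary 3.4.** *If the $\sigma_i^2$ are i.i.d. with law $\Gamma(p,\lambda)$ and $p>3/4$, then (6) holds with $\phi_n=1/n$, the infimum being over functions of $Y$.*

This model and (8) give errors with the same marginal law and the same, zero, autocorrelations. For $3/4<p\le1$, the order $1/n$ can nevertheless be improved in (8) and not here.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, $h\in H_n$ or $r\in\mathcal R_\eta$. We write $x\asymp y$ when $cy\le x\le Cy$, and $\|\cdot\|_q$ for the $L^q$ norm. All estimates are for $n$ large enough.

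We first record some facts about (3). Since each $S_m$ is finite, $m_n\to\infty$. The Cauchy–Schwarz and Markov inequalities give $S_m\ge m^2/\sum_{i\le m}\sigma_i^2\ge m/(2\sigma^2)$ with probability at least $1/2$. Hence

$$w_n\le Cn^{-1/5}. \tag{9}$$

Since $x\mapsto\min(1,x)$ is subadditive, we have, for $w\ge w_n$ and every integer $l\ge1$,

$$\tfrac12\le\mathbb E\min(1,w^4S_{m_n})\le\lceil m_n/l\rceil\ \mathbb E\min(1,w^4S_l). \tag{10}$$

### 4.1. The shape of the ASE

Write $h=n^{-1/5}e^t$, with $t\in[\log a,\log b]$. Put $K_0=K$ and, for $j=0,1$, let $K_{j+1}(y)=-(yK_j(y))'$ on $[-1,1]$ and $0$ elsewhere. Let $L_j$ be the matrix with entries $(nh)^{-1}K_j((x_i-x_l)/h)$.

Then $\partial_tL_0=L_1$. Also, $L_1$ is Lipschitz in $t$, and $\partial_tL_1=L_2$ except at finitely many points. Set

$$\psi_h=n^{2/5}L_1Y,\qquad \nu_j(t)=n^{2/5}L_j\epsilon .$$

The $K_j$ are even and of bounded variation, with $\int K_j=\mathbb 1_{j=0}$ and $\int y^2K_j=2^j\mu_K$. Replacing a Riemann sum by its integral costs $O(1/(nh))$. Taylor's formula therefore gives, uniformly over the $i$ with $u_i>0$,

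$$n^{2/5}\big((L_jr)_i-\mathbb 1_{j=0}\,r(x_i)\big)=2^{j-1}\mu_Ke^{2t}r_0''(x_i)+O(\eta)+o(1),\qquad j=0,1,2. \tag{11}$$

**Lemma 4.1.** *Suppose that Condition (E) holds. For nonrandom vectors $g=g^{(n)}$ with uniformly bounded entries,*

$$\sup_t|\langle\nu_j(t),g\rangle|\to0\quad\text{in probability},\qquad j=0,1,2. \tag{12}$$

*If $\eta_0$ is small enough, there are events $\mathcal G_n$, determined by the errors and of probability tending to one, on which, for all $r\in\mathcal R_\eta$ and $h\in H_n$,*

$$\|\psi_h\|\le C,\qquad \mathcal E_n(h)\asymp n^{-4/5}\log^2(h/\hat h_n)\asymp\langle\psi_h,\hat r_h-r\rangle^2 . \tag{13}$$

*Proof.* Fix $t$. The variable $\langle\nu_j,g\rangle$ is centered, with variance $O(n^{-1/5})$. Next, $\langle\nu_j,\nu_{j'}\rangle=\sum_{i,l}Q_{il}\epsilon_i\epsilon_l$, where $Q_{il}=0$ for $|i-l|>2nh$ and, uniformly,

$$nQ_{il}=e^{-t}u_i\int K_j(y)K_{j'}\Big(y+\frac{x_i-x_l}h\Big)dy+o(1). \tag{14}$$

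The conditional variance of this form given $\boldsymbol\sigma$ has expectation $O(h)$, because $\mathbb E(\sigma_0^4)<\infty$. Its conditional mean is $\sum Q_{ii}\sigma_i^2$. The ergodic theorem then gives

$$\langle\nu_j,\nu_{j'}\rangle\to\sigma^2e^{-t}\int u\int K_jK_{j'}\quad\text{in probability}. \tag{15}$$

We now make these limits uniform in $t$. There are finite signed measures $\Lambda_j$ on $[0,1]$ with $K_j(y)=\int\mathbb 1_{|y|\le s}\,\Lambda_j(ds)$. Hence, when $u_i>0$,

$$(L_j\epsilon)_i=\frac1{nh}\int U_i(snh)\,\Lambda_j(ds),\qquad U_i(y)=\sum_{|l-i|\le y}\epsilon_l .$$

The process $U_i$ is a martingale in $y$, and $\mathbb E(U_i(y)-U_i(y'))^4\le C(|y-y'|+1)^2$. Apply Doob's inequality on $[0,bn^{4/5}]$, and on each of $O(1/\gamma)$ subintervals of length $\gamma n^{4/5}$. For $0<\gamma<1$ this gives

$$\mathbb E\sup_t\|\nu_j(t)\|^2\le C,\qquad \limsup_n\mathbb E\sup_{|t-t'|\le\gamma}\|\nu_j(t)-\nu_j(t')\|^2\le C\sqrt\gamma .$$

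Thus (12) holds, and (15) is uniform in $t$.

Let $F(t)=n^{4/5}T_n(h)$ and $y_j=n^{2/5}(L_jY-\mathbb 1_{j=0}r)$. Then

$$F'=2\langle y_0,y_1\rangle,\qquad F''=2\|y_1\|^2+2\langle y_0,y_2\rangle .$$

Differentiating the identity $\int(e^{-t}K(e^{-t}y))^2dy=e^{-t}\int K^2$ shows that

$$2\int KK_1=-\int K^2,\qquad 2\int(K_1^2+KK_2)=\int K^2 .$$

By (11), (12) and (15), uniformly in $t$ and $r$,

$$F'(t)=Ae^{4t}-\sigma^2Be^{-t}+O(\eta)+o_P(1),\qquad F''(t)=4Ae^{4t}+\sigma^2Be^{-t}+O(\eta)+o_P(1).$$

The $o_P(1)$ terms are bounded by variables that depend only on the errors.

For small $\eta_0$ we thus have, with probability tending to one, $\|y_1\|\le C$, $c\le F''\le C$ and $F'(\log a)<0<F'(\log b)$. The minimizer $\hat t$ of $F$ is then interior, and

$$F(t)-F(\hat t)\asymp(t-\hat t)^2\asymp F'(t)^2 .$$

Since $y_1=\psi_h$ and $F'(t)=2n^{2/5}\langle\psi_h,\hat r_h-r\rangle$, this is (13). $\square$

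### 4.2. Proofs of Theorem 3.1 and Proposition 3.1

Fix $\theta\in(0,1/2)$. In this subsection, constants do not depend on $\theta$. Put $m=\lfloor\theta m_n\rfloor$ for the theorem, and $m=\lfloor\theta n^{4/5}\rfloor$ for the proposition. Let $w=m/n$. Then $m\to\infty$ and $w\to0$.

Choose a nonzero smooth function $f\ge0$ supported in $(0,1)$, with $\max_{j\le2}\|f^{(j)}\|_\infty\le\eta$. For $0\le k<\lfloor1/w\rfloor$, let $f_k(x)=w^2f(x/w-k)$. We draw the trend at random:

$$r=r_0+\sum_ks_kf_k\in\mathcal R_\eta,$$

where the $s_k$ are independent uniform signs, independent of $(\boldsymbol\sigma,Z)$.

Let $\mathcal D$ be the sigma-field generated by $(Y,\boldsymbol\sigma)$, or by $Y$ alone in part 2 of the proposition. The likelihood factorizes over the supports of the $f_k$. Hence the signs are conditionally independent given $\mathcal D$. Put $p_k=\mathbb E(s_k|\mathcal D)$.

**Most signs remain undetermined.** We claim that

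$$\mathbb E|p_k|\le C\theta\quad\text{for all }k. \tag{16}$$

Suppose first that $\boldsymbol\sigma$ is observed. Then $\mathbb E(|p_k|\,|\boldsymbol\sigma)$ is the total variation distance between the two Gaussian laws corresponding to $s_k=\pm1$. This distance is at most $(\sum_if_k(x_i)^2\sigma_i^{-2})^{1/2}$. Therefore

$$\mathbb E|p_k|\le\mathbb E\min\big(1,(w^4S_m)^{1/2}\big). \tag{17}$$

In part 1 of the proposition, the right side is at most $C(mw^4)^{1/2}\le C\theta^{5/2}$.

In part 2, let $\mathcal I$ be the Fisher information. The squared Hellinger distance between the two product laws is at most $\mathcal I\sum_if_k(x_i)^2\le\mathcal Imw^4$, which gives the same bound.

For the theorem, let $z_n=(n/(m_n-1))^4$, $q=\mathbb P(S_m\ge z_n)$ and $J=\lfloor1/(2\theta)\rfloor$. The set $\{1,\dots,m_n-1\}$ contains $J$ intervals of length $m$ separated by gaps of length $m$. By the minimality of $m_n$ and coupling,

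$$\tfrac12<\mathbb P(S_{m_n-1}<z_n)\le(1-q)^J+J\beta_m .$$

So $q\le1/J\le4\theta$ for large $n$. As $w^4z_n\to\theta^4$, (17) implies (16).

**Many signs affect the derivative of the ASE.** Put $c_k(h)=w^{-3}\langle\psi_h,f_k\rangle$. These coefficients are functions of $Y$. The $f_k$ have disjoint supports and $\|f_k\|^2\le Cw^5$. Thus, on $\mathcal G_n$,

$$w\sum_kc_k(h)^2\le C\|\psi_h\|^2\le C .$$

Apply (11) and (12) with the bounded function $g=w^{-2}\sum_kr_0''(kw)f_k$. Uniformly in $h$,

$$w\sum_kr_0''(kw)c_k(h)=\langle\psi_h,g\rangle=\Big(\int f\Big)\Big(\mu_Ke^{2t}\int u\,r_0''^2+O(\eta)\Big)+o_P(1).$$

After decreasing $\eta_0$ if necessary, we get $\inf_hw\sum_k|c_k(h)|\ge c$ with probability tending to one. Combine the two bounds by the Cauchy–Schwarz inequality. There is then a constant $c_*>0$ such that, with probability tending to one, for every $h\in H_n$ at least $2c_*/w$ indices satisfy $|c_k(h)|\ge c_*$.

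**Conclusion.** Let $\hat h$ be any $\mathcal D$-measurable selector. Let $\mathcal A\in\mathcal D$ be the event that at least $c_*/w$ indices satisfy both $|c_k(\hat h)|\ge c_*$ and $|p_k|\le1/2$. By (16) and Markov's inequality, $\mathbb P(\mathcal A^c)\le C\theta+o(1)$, uniformly in $\hat h$. Now

$$\langle\psi_{\hat h},\hat r_{\hat h}-r\rangle=\langle\psi_{\hat h},\hat r_{\hat h}-r_0\rangle-w^3\sum_kc_k(\hat h)s_k ,$$

and given $\mathcal D$ only the signs are random. On $\mathcal A$, the Kolmogorov–Rogozin inequality with $l=c_*w^3$ gives

$$\mathbb P\big(|\langle\psi_{\hat h},\hat r_{\hat h}-r\rangle|\le\theta w^{5/2}\,\big|\,\mathcal D\big)\le C(\sqrt w+\theta).$$

By (13), $\mathbb P(\mathcal E_n(\hat h)\ge c\theta^2w^5)\ge1-C\theta-o(1)$. The supremum over $\mathcal R_\eta$ is at least this average over the signs. Since $\theta^2w^5\sim\theta^7\phi_n$, letting $\theta\to0$ proves both results. $\square$

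### 4.3. Proof of Theorem 3.2

A superscript $0$ indicates a quantity of (4) computed from $\epsilon$ instead of $Y$. The sequence $(\omega_i^0)$ is stationary. Put $\pi=\pi(w)=\mathbb E(\omega_0^0)$.

**Lemma 4.2.** *Suppose that Conditions (E) and (D) hold. Uniformly in $w\in[n^{-4/5},n^{-1/6}]$ and over admissible blocks $I$,*

$$\omega_i=\omega_i^0\big(1+O(\sqrt w)\big),\qquad \sum_{i\in I}\omega_i\le C, \tag{18}$$

$$\pi(w)\le\pi(2w)\le16\pi(w),\qquad c\,\mathbb E\min(1,w^4S_\ell)\le\ell\pi\le1 . \tag{19}$$

*For nonrandom numbers $z_i$, the sum $N=\sum_{i\in I}z_i\omega_i\epsilon_i$ satisfies*

$$\mathbb EN=0,\qquad \mathbb EN^2\le Cw^4\pi\sum z_i^2,\qquad \mathbb EN^4\le Cw^8\ell\pi\max z_i^4 . \tag{20}$$

*Proof.* On the fifteen points defining $V_i$, the trend is within $Cn^{-2}$ of a line. Hence

$$\big|(w^4+V_i)^{1/2}-(w^4+V_i^0)^{1/2}\big|\le Cn^{-2}\le Cw^{5/2}.$$

This gives $X_i=X_i^0(1+O(\sqrt w))$, and the first part of (18) follows.

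Grouping the terms of (4) according to $k=i-2j$, we find

$$\sum_{i\in I}\omega_i\le\frac1\ell\sum_k\frac{R_k}{1+R_k},$$

where $k$ takes at most $d+2\ell$ values. This proves the second part. Similarly, by stationarity,

$$\ell\pi=\mathbb E\frac{R_0^0}{1+R_0^0}. \tag{21}$$

Doubling $w$ multiplies each $X_i^0$ by a factor between $1$ and $16$. This proves (19), apart from the lower bound on $\ell\pi$.

We now drop the superscript $0$. We shall prove that lower bound together with

$$\mathbb E(G_0^q)\le Cw^{4q}\ell\pi\quad(q=1,2),\qquad\text{where }\ G_k=\frac{\sum_{j=0}^{\ell-1}X_{k+2j}^2\sigma_{k+2j}^2}{(1+R_k)^2}. \tag{22}$$

Given $\boldsymbol\sigma$, the variable $V_i$ is a linear combination of $13$ independent $\chi_1^2$ variables. Its coefficients lie between the smallest and the largest of the fifteen variances involved. Recall that $\mathbb E\big((\chi^2_{13})^{-6}\big)<\infty$.

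*Case (D1).* The coefficients lie in $[c\sigma_i^2,C\sigma_{i+30}^2]$. Put

$$v_i=\frac{w^4}{w^4+\sigma_i^2},\qquad \zeta_i=1+\frac{V_i}{\sigma_{i+30}^2},\qquad \alpha=\sum_{j=0}^{\ell-1}v_{2j+30},\qquad \bar\zeta=\frac1\alpha\sum_{j=0}^{\ell-1}v_{2j+30}\zeta_{2j}.$$

Then $\bar\zeta\ge1$, $\mathbb E(\bar\zeta^6|\boldsymbol\sigma)\le C$, and

$$v_{i+30}/\zeta_i\le X_i\le v_i(1+\sigma_i^2/V_i).$$

Jensen's inequality gives $R_0\ge\alpha/\bar\zeta$. By (21) and conditional Jensen,

$$\ell\pi\ge\mathbb E\frac{\alpha}{\bar\zeta+\alpha}\ge c\,\mathbb E\min(1,\alpha).$$

Also $v_i\ge\frac12\min(1,w^4\sigma_i^{-2})$. Splitting $S_\ell$ by parity therefore gives $\mathbb E\min(1,w^4S_\ell)\le4\,\mathbb E\min(1,\alpha)$. This completes (19).

Since $v_i\sigma_i^2\le w^4$, the conditional $L^3$ norm of $X_i^2\sigma_i^2$ is at most $Cw^4v_i$. In the terms of $G_0$ with $j\le14$, bound the denominator below by $1$. In the others, use $(1+R_0)^{-2}\le\bar\zeta/(1+\alpha)$ and Hölder's inequality. We obtain

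$$\mathbb E(G_0^2|\boldsymbol\sigma)^{1/2}\le Cw^4\Big(\sum_{j=0}^{14}v_{2j}+\frac\alpha{1+\alpha}\Big).$$

The bracket is at most $16$. By stationarity and $v_{30}\le\min(1,\alpha)$, its mean is at most $16\,\mathbb E\min(1,\alpha)\le C\ell\pi$. This proves (22).

*Case (D2).* Let $\bar V$ be the average of $V_0,V_2,\dots,V_{2\ell-2}$. We have $R_0\ge\ell w^4/(w^4+\bar V)$, $\mathbb E\bar V\le C$ and $\ell w^4\le1$. So (21) gives $\pi\ge cw^4$. This completes (19), because $\mathbb ES_\ell\le C\ell$.

By Hölder's inequality, $\mathbb E(\sigma_0^4V_0^{-4})<\infty$. Hence $\|G_0\|_2\le C\ell w^8$, and (22) follows.

*End of the proof.* In both cases, Jensen's inequality gives

$$\sum_{i\in I}(\omega_i^0\sigma_i)^2\le\frac1\ell\sum_kG_k,$$

with at most $d+2\ell$ terms. We return to the actual weights. From (18), (22) and stationarity,

$$\mathbb E(\omega_i^2\sigma_i^2)\le Cw^4\pi,\qquad \mathbb E\Big(\sum_{i\in I}\omega_i^2\sigma_i^2\Big)^2\le Cw^8\ell\pi .$$

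Condition on $\boldsymbol\sigma$ and on the $Z_j$ of odd index. The sum of the terms of $N$ of even index is then centered Gaussian, with variance $\sum_{i\text{ even}}z_i^2\omega_i^2\sigma_i^2$. The same holds with the parities exchanged. This proves (20). $\square$

Expanding the square in (5) shows that $\mathrm{VW}(h)-T_n(h)+2\Delta(t)$ does not depend on $h$, where

$$\Delta(t)=\frac1n\sum_k\sum_{i\in I_k}u_i\Big[\frac{\omega_i}{\bar\omega}\big(Y_i-g_k(x_i)\big)\hat r_h^{[k]}(x_i)-(r-g_k)(x_i)\,\hat r_h(x_i)\Big]. \tag{23}$$

**Lemma 4.3.** *Suppose that Conditions (E), (M) and (D) hold. Replace $\hat w$ by a nonrandom $w$ such that $n^{-4/5}\le w\le Cn^{-1/5}$ and $nw\pi(w)\ge c$. Then, uniformly on $\mathcal R_\eta$,*

$$\bar\omega/\pi=1+O_P(\sqrt w),\qquad \sup_t|n^{2/5}\Delta'(t)|=O_P(w^{5/2}).$$

*Proof.* The assumptions imply

$$\frac1{n\pi}\le Cw,\qquad n^{4/5}\pi\ge c. \tag{24}$$

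**Reduction to independent blocks.** It suffices to treat separately, for each $k_0\in\{0,\dots,7\}$, the blocks with $k\equiv k_0\pmod 8$. The enlarged blocks with $k\equiv k_0\pmod4$ are separated by gaps of length $d$, and $(n/d)\beta_d\le d^5\beta_d\to0$.

By coupling, we may change $\boldsymbol\sigma$ on an event of vanishing probability so that its restrictions to these enlarged blocks are independent. The law of each restriction is preserved. So are the law of each $\sigma_j$ and the independence of $\boldsymbol\sigma$ and $Z$. We use no other property of $\boldsymbol\sigma$ below.

By (18), the total weight of a block is bounded and has mean $d\pi(1+O(\sqrt w))$. The total weight of the class of $k_0$ thus has variance at most $Cn\pi$. With (24), this proves the assertion on $\bar\omega$.

Call $I_k$ a *main* block if $k\equiv k_0\pmod8$ and $u$ does not vanish identically on it. Call an admissible block with $k\equiv k_0+4\pmod8$ a *pilot* block. Let $\mathcal P$ be generated by the $(\sigma_j,Z_j)$ in the enlarged pilot blocks. The lines $g_k$ of the main blocks are $\mathcal P$-measurable. The enlarged main blocks are independent of each other and of $\mathcal P$.

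**Control of the pilot lines.** The weight $W$ of a block satisfies $0\le W\le C$ and $\mathbb EW\ge\ell\pi$. Hence $\mathbb Ee^{-W}\le e^{-c\ell\pi}$. The probability that $j$ given pilot blocks have total weight below $1$ is therefore at most $e^{1-c\ell\pi j}$.

There are at least $cn/d$ pilot blocks on each side of a main block. So the probability that Step 3 runs out of blocks for some main block is at most $Cne^{-cn\pi}$, which tends to zero by (24). Whenever this happens we replace $g_k$ by $r$, which does not affect the conclusion.

For a main block $I_k$, put

$$e_j=(r-g_k)(x_j)\quad(j\in I_k^+),\qquad \bar e_k=w^2+\max_{j\in I_k^+}|e_j| .$$

Let $\tau_\pm$ be the numbers of blocks collected on the two sides, and let $N_\pm$ be the sums of $\omega_j\epsilon_j$ over those blocks. The $\tau_\pm$ are stopping times, and the tail bound above gives $\|\tau_\pm\|_8\le C/(\ell\pi)$. Rosenthal's inequality and (20) yield

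$$\mathbb EN_\pm^4\le Cw^8\big((\ell\pi)^2\,\mathbb E\tau_\pm^2+\ell\pi\,\mathbb E\tau_\pm\big)\le Cw^8 .$$

For $j\in I_k^+$, the point $x_j$ lies between the two centroids. Thus $g_k(x_j)$ is a convex combination of the collected observations, and this combination reproduces affine functions. Each side has total weight at least $1$. By Taylor's formula,

$$|e_j|\le C\big((\tau_++\tau_-)d/n\big)^2+|N_+|+|N_-| .$$

Using (24), we conclude that

$$\|\bar e_k\|_4\le Cw^2 . \tag{25}$$

**Decomposition of the derivative.** Fix $t$, and let $M$ be either $n^{2/5}L_1$ or $n^{2/5}L_2$. From now on, $i$ ranges over the indices of main blocks with $u_i>0$. By the definition of $L_j$ and (11),

$$|M_{ij}|\le Cn^{-2/5}\mathbb 1_{|i-j|\le bn^{4/5}},\qquad \sum_jM_{ij}^2\le C,\qquad |(Mr)_i|\le C . \tag{26}$$

Conditioning on $\boldsymbol\sigma$ shows that $\|\sum_{j\in J}M_{ij}\epsilon_j\|_4\le C$ for every nonrandom set $J$. For $i\in I_k$, define

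$$e_i^*=\sum_{j\in I_k^+}M_{ij}e_j,\qquad \epsilon_i^*=\sum_{j\in I_k^+}M_{ij}\epsilon_j,\qquad \varphi_i=(Mr)_i-e_i^*+\sum_{j\notin I_k^+}M_{ij}\epsilon_j .$$

Then $(MY)_i=\varphi_i+e_i^*+\epsilon_i^*$. Moreover, $\|e_i^*\|_4\le Cdn^{-2/5}w^2\le Cw^2$ and $\|\varphi_i\|_4\le C$. Put

$$D_0(M)=\frac1n\sum_iu_ie_i(MY)_i,\qquad D(M)=\frac1{n\pi}\sum_iu_i\omega_i(e_i+\epsilon_i)\varphi_i-D_0(M).$$

By (23), the contribution of the main blocks to $n^{2/5}\Delta'(t)$ is

$$\frac\pi{\bar\omega}D(M)+\Big(\frac\pi{\bar\omega}-1\Big)D_0(M),\qquad M=n^{2/5}L_1 . \tag{27}$$

We shall prove that, for both choices of $M$ and uniformly in $t$,

$$\mathbb E|D_0(M)|\le Cw^2,\qquad \mathbb E|D(M)|\le Cw^{5/2}. \tag{28}$$

This is enough. Indeed, $D$ and $D_0$ are linear in $M$, and $\partial_tL_1=L_2$. An absolutely continuous function $g$ on $[\log a,\log b]$ satisfies $\sup|g|\le C\int(|g|+|g'|)$. Hence, for $M=n^{2/5}L_1$, (28) also holds with a supremum over $t$ inside the expectations. The lemma then follows from (27).

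The first bound in (28) follows from (25). For the second, put

$$\delta_i=\frac{u_i}{n\pi}\big[(\omega_i-\mathbb E\omega_i)e_i+\omega_i\epsilon_i\big].$$

Then

$$D(M)=\sum_i\delta_i\varphi_i+\frac1n\sum_iu_ie_i\Big[\Big(\frac{\mathbb E\omega_i}\pi-1\Big)\varphi_i-e_i^*\Big]-\frac1n\sum_iu_ie_i\epsilon_i^* . \tag{29}$$

By (18) and (25), the second term has $L^1$ norm at most $Cw^2(\sqrt w+w^2)$. Given $\mathcal P$, the errors in the enlarged main blocks are centered and uncorrelated, with variance $\sigma^2$. The third term therefore has second moment at most

$$Cn^{-1}(dn^{-2/5})^2w^4\le Cn^{-4/5}w^4\le Cw^5 .$$

**Control of $\sum_i\delta_i\varphi_i$.** Given $\mathcal P$, the vectors $(\delta_i)_{i\in I_k}$ are independent and centered. By (18),

$$\Big(\sum_{i\in I_k}\omega_iz_i\Big)^2\le C\sum_{i\in I_k}\omega_iz_i^2,\qquad \mathbb E\Big(\sum_{i\in I_k}\omega_i\Big)^4\le C\ell\pi .$$

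Together with (20), this gives, for $\mathcal P$-measurable $z_i$,

$$\mathbb E\Big[\Big(\sum_{i\in I_k}z_i\delta_i\Big)^2\Big|\mathcal P\Big]\le\frac{C\bar e_k^2}{n^2\pi}\sum_{i\in I_k}z_i^2,\qquad \mathbb E\Big[\Big(\sum_{i\in I_k}z_i\delta_i\Big)^4\Big|\mathcal P\Big]\le C\ell\pi\Big(\frac{\bar e_k\max|z_i|}{n\pi}\Big)^4 . \tag{30}$$

We split $\varphi_i$ into three parts.

(a) The first part, $z_i$, consists of $(Mr)_i-e_i^*$ and the terms $M_{ij}\epsilon_j$ with $j$ in an enlarged pilot block. It is $\mathcal P$-measurable, and $\|z_i\|_4\le C$. By (30), (25) and (24),

$$\mathbb E\Big(\sum_i\delta_iz_i\Big)^2\le\frac C{n^2\pi}\sum_k\sum_{i\in I_k}\mathbb E(\bar e_k^2z_i^2)\le\frac{Cw^4}{n\pi}\le Cw^5 .$$

(b) The second part consists of the terms with $j$ in another enlarged main block. It contributes $\sum_{k\ne l}H_{kl}$, where

$$H_{kl}=\sum_{i\in I_k}\sum_{j\in I_l^+}\delta_iM_{ij}\epsilon_j .$$

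Given $\mathcal P$, the variable $H_{kl}$ is centered with respect to each of its two blocks. So $H_{kl}$ and $H_{k'l'}$ are orthogonal unless $\{k,l\}=\{k',l'\}$. Applying (30) conditionally on block $l$, we obtain

$$\mathbb E\Big(\sum_{k\ne l}H_{kl}\Big)^2\le2\sum_{k\ne l}\mathbb EH_{kl}^2\le\frac{Cw^4}{n^2\pi}\sum_{i,j}M_{ij}^2\le Cw^5 .$$

(c) The remaining indices $j$ contribute $\sum_j\epsilon_j\Theta_j$, where $\Theta_j=\sum_i\delta_iM_{ij}$. For these indices, the $Z_j$ are independent of $(\boldsymbol\sigma,(\delta_i))$. The second moment of this contribution is therefore

$$\sum_j\mathbb E(\sigma_j^2\Theta_j^2)\le C\sum_j\|\Theta_j\|_4^2 .$$

Each $\Theta_j$ involves at most $Cn^{4/5}/d$ blocks. Apply Rosenthal's inequality conditionally on $\mathcal P$, and use (25), (26) and (30). This gives

$$\mathbb E\Theta_j^4\le C\Big(\frac{n^{-2/5}w^2}{n\pi}\Big)^4\big[(n^{4/5}\pi)^2+n^{4/5}\pi\big].$$

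Since $n^{4/5}\pi\ge c$, we get $\|\Theta_j\|_4^2\le Cw^4/(n^2\pi)$. The sum over $j$ is again at most $Cw^5$.

This proves (28), and with it the lemma. $\square$

**Control of $\hat w$.** Let $\Phi(w)=nw\pi(w)$. By (19),

$$2\Phi(w)\le\Phi(2w)\le32\Phi(w).$$

Let $w$ be a grid point with $w\ge\max(w_n,n^{-4/5})$. Then $nw\ge\max(m_n,\ell)$, so $\lceil m_n/\ell\rceil\le2nw/\ell$. Now (10) and (19) give $\Phi(w)\ge c$. In view of (9), there is thus a smallest grid point $w^*$ with $\Phi(w^*)\ge2$, and

$$w^*\le C\max(w_n,n^{-4/5})\le Cn^{-1/5}.$$

Lemma 4.3 applied at $w^*$ shows that $\mathbb P(\hat w>w^*)\to0$.

At a grid point $w=2^{-j}w^*$ with $j\ge1$, we have $\Phi(w)\le2^{2-j}$ and $\mathbb E\bar\omega\le2\pi$. Markov's inequality then gives $\mathbb P(\hat w<2^{-J}w^*)\le C2^{-J}$.

For fixed $J$, every grid point in $[2^{-J}w^*,w^*]$ satisfies $\Phi(w)\ge2\cdot32^{-J}$. Lemma 4.3 applies to each of these at most $J+1$ points. Since $J$ is arbitrary, the criterion built with $\hat w$ satisfies

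$$\Gamma_n:=\sup_t|n^{2/5}\Delta'(t)|=O_P\big((w^*)^{5/2}\big),$$

uniformly on $\mathcal R_\eta$.

**End of the proof.** Let $z=n^{-2/5}|\log(\hat h_V/\hat h_n)|$. Since $\mathrm{VW}(\hat h_V)\le\mathrm{VW}(\hat h_n)$, relations (13) and (23) give, on $\mathcal G_n$,

$$cz^2\le\mathcal E_n(\hat h_V)\le2\Gamma_nz .$$

Hence $\mathcal E_n(\hat h_V)\le C\Gamma_n^2=O_P(\max(w_n^5,n^{-4}))$, uniformly on $\mathcal R_\eta$. $\square$

### 4.4. Proof of Corollary 3.1

Taking $l=1$ in (10) gives

$$\tfrac12\le nw_n\,\mathbb E\min(1,w_n^4\sigma_0^{-2}).$$

In part 1, the expectation is $O(w_n^{1/4})$, so $w_n\ge cn^{-4/5}$. In part 2 it is $O(w_n^4)$, so $w_n\asymp n^{-1/5}$ by (9). Both parts now follow from Theorems 3.1 and 3.2.

In part 3, the ergodic theorem gives $S_m/m\to\infty$ almost surely. Hence $w_n=o(n^{-1/5})$, and the first assertions follow from Theorem 3.2 and (13).

For the last assertion, let $h=h_n$ be nonrandom and put $P=n^{2/5}\langle\psi_h,\hat r_h-r_0\rangle$. Given $\boldsymbol\sigma$, this is a polynomial of degree two in $Z$, with quadratic part $\langle\nu_1,\nu_0\rangle$. Since $\int KK_1<0$, (14) provides a fixed interval $J\subset(0,1)$ such that $Q_{il}\le-c/n$ whenever $x_i,x_l\in J$ and $|i-l|\le cn^{4/5}$.

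Divide these indices into $O(n^{1/5})$ cells of length at most $cn^{4/5}$. The linear and quadratic parts of $P$ are conditionally uncorrelated. Therefore

$$\operatorname{Var}(P|\boldsymbol\sigma)\ge\frac c{n^2}\sum_{\text{cells}}\Big(\sum_{i\in\text{cell}}\sigma_i^2\Big)^2\ge cn^{-1/5}\Big(\frac1n\sum_{x_i\in J}\sigma_i^2\Big)^2 .$$

The last factor converges in probability to a positive constant. On $\mathcal G_n$ we have $n\mathcal E_n(h_n)\asymp n^{1/5}P^2$. The Carbery–Wright inequality therefore gives

$$\limsup_n\mathbb P\big(n\mathcal E_n(h_n)\le\gamma\big)\le C\gamma^{1/4}.$$

As $n\mathcal E_n(\hat h_V)\to0$ in probability, the result follows. $\square$

### 4.5. Proof of Corollary 3.2

Both volatility sequences are shift-equivariant functions of i.i.d. sequences, so they are ergodic. Both have finite moments of all positive and negative orders. Part 1 of Proposition 3.1 applies.

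A stationary Gaussian autoregression is geometrically $\beta$-mixing (see Doukhan (1994)). So the log-normal model also satisfies (M) and (D2), and part 2 of Corollary 3.1 applies. $\square$

### 4.6. Proof of Corollary 3.3

Conditions (E) and (M) hold, and (D1) holds with $\kappa=\sqrt\rho$. If $p>1$, then $\mathbb E(\sigma_0^{-2})<\infty$ and Corollary 3.1 applies.

Let $p\le1$. For $j\ge0$, the variable $\sigma_j^2-\rho^j\sigma_0^2$ is independent of $\sigma_0$ and has Laplace transform $\mathcal L(t)/\mathcal L(\rho^jt)$. Using $(1+y)^p-1\le y^p$, we get, for $s,t\ge0$,

$$\begin{aligned}\operatorname{Cov}\big(e^{-s\sigma_0^2},e^{-t\sigma_j^2}\big)&=\mathcal L(t)\Big[\frac{\mathcal L(s+\rho^jt)}{\mathcal L(\rho^jt)}-\mathcal L(s)\Big]\\&\le\mathcal L(s)\mathcal L(t)\big[(1+\rho^jt/\lambda)^p-1\big]\le\rho^{jp}\mathcal L(s).\end{aligned} \tag{31}$$

For an integer $m$, put $x=(m/n)^4$ and $U=\sum_{i=1}^mx/(x+\sigma_i^2)$. Note that

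$$\frac x{x+v}=\int_0^\infty e^{-sv}\,xe^{-sx}\,ds .$$

Integrating (31) in both $s$ and $t$ against this exponential density, and summing over the lags, gives $\operatorname{Var}U\le C\,\mathbb EU$. Moreover,

$$\tfrac12\min(1,xS_m)\le U\le xS_m .$$

For $m=m_n$, this gives $\mathbb EU\ge1/4$. For $m=m_n-1$, it gives $\mathbb P(U<1)>1/2$, and hence $\mathbb EU\le C$ by Chebyshev's inequality.

As $x\to0$, the Gamma density shows that $\mathbb E(x/(x+\sigma_0^2))$ is of order $x^p$ if $p<1$, and of order $x\log(1/x)$ if $p=1$. Since $m_n\to\infty$, we conclude that

$$nw_n^{4p+1}\asymp1\quad(p<1),\qquad nw_n^5\log(1/w_n)\asymp1\quad(p=1).$$

Thus $w_n^5\asymp\phi_n$, and $\phi_n\ge n^{-4}$ when $p\ge1/16$. Theorems 3.1 and 3.2 give the stated bounds. The last assertion follows from (2), because $n\mathcal E_n(\hat h_V)\to0$ in probability. $\square$

### 4.7. Proof of Corollary 3.4

The density $f$ of $\epsilon_0$ has Fourier transform $(1+t^2/(2\lambda))^{-p}$. For $p>3/4$, Plancherel's theorem shows that $f$ has a square integrable weak derivative. As $f$ is positive and continuous, $\int_{-1}^1f'^2/f<\infty$.

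Away from zero we may differentiate under the Gaussian mixture. The Cauchy–Schwarz inequality then gives

$$\int_{|x|>1}\frac{f'^2}f\le\mathbb E\big(\epsilon_0^2\sigma_0^{-4}\mathbb 1_{|\epsilon_0|>1}\big)\le\mathbb E(Z_0^4)=3 .$$

The Fisher information is therefore finite, and part 2 of Proposition 3.1 applies. $\square$

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015), 502–516.

Barndorff-Nielsen, O. E. and Shephard, N. (2001). Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. Roy. Statist. Soc. B* 63, 167–241.

[BGL1] Benhenni, K., Girard, D. A. and Louhichi, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

[BGL2] Benhenni, K., Girard, D. A. and Louhichi, S. On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation.

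Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Cassel, C. M., Särndal, C. E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* 63, 615–620.

Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* 19, 1906–1918.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.* 12, 727–745.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

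Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. B* 54, 475–530.

Hall, P. and Marron, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* 15, 163–181.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* 90, 149–173.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86–95.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

Jones, M. C. (1991). The roles of ISE and MISE in density estimation. *Statist. Probab. Lett.* 12, 51–56.

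Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers. *Ann. Statist.* 33, 2291–2310.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6, 94–97.
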